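# Thompson Sampling for Adversarial Bandits and Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Thompson sampling, run exactly and from one fixed prior, can withstand an adversary under bandit feedback. With the usual Beta prior its regret is linear. We prove that changing the prior is enough. For every number of arms $K$ there is a prior under which Thompson sampling has regret at most $4\sqrt{KT}$ on every loss sequence and at every horizon $T$. With the same prior it has regret $O(\sum_i \log T/\Delta_i)$ on every stochastic instance with a unique best arm, and it is robust to oblivious corruption. The prior comes from a fixed-point argument and is not explicit.

The argument extends to any finite family of environments: a Bayesian regret bound that holds for all priors holds in the worst case for some prior, with an arbitrarily small additive loss. This gives worst-case guarantees for exact posterior sampling in linear bandits and reinforcement learning. We also show that with full feedback the usual Beta prior suffices, and has regret $O(\sqrt{T\log K}+\log^2K)$ against $K$ experts.

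## 1 Introduction

Multi-armed bandits are studied under three kinds of assumptions. The losses may come from a known prior, from an unknown fixed distribution, or from an adversary. In each case the learner is judged by its regret relative to the best arm.

Thompson sampling [1] draws an environment from the posterior and plays the action that is best in that environment. When the prior is correct, its regret can be bounded in great generality [2]. When the losses are i.i.d. Bernoulli and the prior is a fictitious Beta distribution, its regret is asymptotically optimal [3, 4].

Much less is known against an adversary. Lewi, Kaplan and Mansour [5] showed that the uniform prior gives regret $\Theta(\sqrt T)$ for bit prediction, a game with two actions and full feedback. Gaussian priors also work with full feedback [6, 7]. For bandits, the setting for which the algorithm was invented, the evidence has been negative. Zimmert and Seldin [8] observed almost linear regret in experiments, and took it as evidence that the algorithm is unsuitable for adversarial environments. To our knowledge, no sublinear adversarial bandit bound was known for any fixed prior over loss sequences.

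We show that such a prior exists, and that it makes Thompson sampling optimal in both the adversarial and the stochastic setting (Theorem 7). The algorithm takes one exact posterior sample per round. It uses no importance weights, learning rate, forced exploration or knowledge of the horizon. Its regret is at most $4\sqrt{KT}$ on every sequence, which matches the lower bound of [9] up to a constant. On stochastic and obliviously corrupted instances it matches, up to constants, the bounds proved for Tsallis-INF in [8].

The idea is to choose a prior that is concentrated on the sequences that are worst for Thompson sampling *run with that same prior*. For such a prior the worst case is essentially the average case, so a Bayesian analysis controls it. This works even for inequalities whose right-hand side depends on the algorithm's own posteriors, and that is what yields the logarithmic bound.

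The same idea applies to any finite family of environments (Theorem 10). Exact Thompson sampling with a suitable prior has worst-case regret $O(d\sqrt{T\log T})$ in stochastic linear bandits. Exact posterior sampling for reinforcement learning satisfies its Bayesian bound on every Markov decision process.

These are existence results. We do not know how to sample efficiently from the priors, and the bandit adversary is oblivious. We give explicit priors in two cases. For two arms, a simple Gaussian model has regret $O(\sqrt{T\log T})$ (Theorem 9). For $K$ experts with full feedback, the uniform prior studied in [5] has the optimal regret $O(\sqrt{T\log K})$ once $T\ge\log^3K$ (Theorem 12).

The rates above can be reached by other algorithms. What is new is that Thompson's rule reaches them with no modification.

### 1.1 Other related work

The minimax theorem turns Bayesian bounds into bounds on the adversarial minimax regret [10, 11]. It produces some algorithm, for instance a lottery over Thompson samplers with different priors, but it does not produce a single prior. Constructive versions use mirror descent [12, 13] or choose a new belief by optimization in every round [14]. For two and three experts with a geometric horizon, the minimax algorithm is a form of probability matching [15].

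In stochastic models, worst-case bounds are usually obtained by altering the sampler. Inflating the posterior gives $\tilde O(d^{3/2}\sqrt T)$ for linear bandits [16], and without inflation a Gaussian prior can give linear regret [17]. Optimistic reweighting with a modified likelihood gives $\tilde O(d\sqrt T)$ [18], and recent efficient samplers give $O(d\sqrt T)$ [19]. In reinforcement learning, exact posterior sampling has a Bayesian bound [20], while the worst-case bound of [21] uses several samples and optimism.

Our tools have the following sources.

- Lemma 4 is Nash's fixed-point argument [22].
- Using a fixed point to obtain a measure under which every outcome looks typical goes back to Levin's neutral measure [23]. Related ideas appear in defensive forecasting [24] and in priors that give credible sets frequentist coverage [25]. We have not seen this applied to the regret of Thompson sampling.
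- The square-root potential for Bayesian regret, and the first inequality of Lemma 5, are from [11].
- The passage from a self-bounding inequality to logarithmic regret follows [26, 8].

## 2 Model

There are $K\ge2$ arms. A *table* is a nonempty finite sequence $\theta=(\ell_1,\dots,\ell_T)$ of vectors in $\{0,1\}^K$, and $|\theta|=T$ is its length. Let $\Theta$ be the countable set of all tables. Let $a(\theta)$ be the arm of least total loss in $\theta$, with ties broken by index.

The adversary fixes a table before the game. In round $t$ the learner picks an arm $A_t$ and suffers $\ell_t(A_t)$. In the *bandit game* it observes only this number, and in the *experts game* it observes all of $\ell_t$. The regret of an algorithm $\mathcal A$ is
$$
\mathrm{Regret}_{\mathcal A}(\theta)=\mathbb E\sum_{t=1}^{|\theta|}\big(\ell_t(A_t)-\ell_t(a(\theta))\big).
$$

We also allow random losses in $[0,1]$, drawn independently of the learner's coins. The *pseudo-regret* is then $\bar R_T=\max_i\mathbb E\sum_{t\le T}(\ell_t(A_t)-\ell_t(i))$. As in [3], the learner replaces each observed loss by a random bit with that mean. This amounts to playing on a random table $\theta$, and $\bar R_T\le\mathbb E\,\mathrm{Regret}_{\mathcal A}(\theta)$.

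Following [8], the losses satisfy the *$(\Delta,C)$-condition* if there are an arm $i^*$, gaps $\Delta_i\in(0,1]$ for $i\ne i^*$, and $C\ge0$ such that
$$
\bar R_T\ \ge\ \sum_{t\le T}\sum_{i\ne i^*}\Delta_i\Pr(A_t=i)-C. \tag{1}
$$
I.i.d. losses with a unique best arm satisfy (1) with $C=0$. It also holds for independent rounds whose mean vectors deviate from such an instance by at most $C/2$ in total, measured in the maximum norm.

### 2.1 Distributions

We use three standard facts.

**Fact 1.** Let $\alpha,\beta\ge1$ be integers and $m=\alpha+\beta$. Then $\mathrm{Beta}(\alpha,\beta)$ is the law of the $\alpha$-th smallest of $m-1$ independent uniform variables. It has mean $\alpha/m$ and variance $\alpha\beta/(m^2(m+1))$. Its density $f_{\alpha,\beta}$ and survival function $S_{\alpha,\beta}$ satisfy
$$
S_{\alpha+1,\beta}=S_{\alpha,\beta}+\frac{x(1-x)}{\alpha}f_{\alpha,\beta},\qquad
S_{\alpha,\beta+1}=S_{\alpha,\beta}-\frac{x(1-x)}{\beta}f_{\alpha,\beta},\qquad
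f_{\alpha+1,\beta}=\frac{mx}{\alpha}f_{\alpha,\beta}.
$$

**Fact 2 (Bernstein).** For $u>0$, $\Pr\big(\mathrm{Bin}(m,x)\ge mx+\sqrt{2mx(1-x)u}+2u/3\big)\le e^{-u}$.

**Fact 3.** For $x,y\in[0,1]$, $\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1-(x-y)^2/2$.

### 2.2 Notations

We write $x_+=\max\{x,0\}$. A prior on a countable set is *positive* if it gives every point positive mass. For a distribution $p$ on the arms, let
$$
\Psi(p)=\sum_i\sqrt{p_i}-1,\qquad Q(p)=\min_j\sum_{i\ne j}\sqrt{p_i}.
$$
The function $\Psi$ is concave, and $0\le\Psi\le Q\le\sqrt K$.

## 3 Thompson sampling for adversarial bandits

For a prior over loss sequences, Thompson sampling plays each arm with the posterior probability that it is best in hindsight [10, 11, 7]. Our prior also covers the length of the sequence, so the algorithm needs no horizon.

> **Algorithm 1: $TS(\nu)$**
>
> **Input:** a positive prior $\nu$ on $\Theta$.
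>
> For $t=1,2,\dots$:
> 1. Condition $\nu$ on having length at least $t$ and agreeing with the $t-1$ observed entries.
> 2. Draw a table $\hat\theta$ from this posterior.
> 3. Play $A_t=a(\hat\theta)$ and observe $\ell_t(A_t)$.

Let $p_t$ be the conditional law of $A_t$ given the history. We abbreviate $\mathrm{Regret}_{TS(\nu)}(\theta)$ to $R(\nu,\theta)$.

We call the textbook algorithm *Beta-TS*. It models each arm as i.i.d. Bernoulli, with independent uniform priors on the means. It draws $X_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$ independently, where $\alpha_i-1$ and $\beta_i-1$ count the ones and zeros observed for arm $i$, and plays $\arg\min_iX_i$.

Section 4 gives the fixed-point lemma. Section 5 applies it to bandits, and Section 6 to general models. Section 7 analyzes Beta-TS in the experts game.

## 4 Fixed-Point Lemma

Suppose that $h(\rho,\theta)$ measures how badly an algorithm built from the prior $\rho$ does on $\theta$. It is natural to move prior mass towards the points where $h$ is above its average. Doing so changes the algorithm, and hence changes $h$. The lemma says that there is a prior at which no mass needs to move.

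**Lemma 4 (Fixed-Point Lemma).** Let $\Theta_0$ be finite. For each $\theta\in\Theta_0$, let $h(\rho,\theta)$ be a continuous real function of the distribution $\rho$ on $\Theta_0$. Then some $\rho$ satisfies
$$
\max_{\theta\in\Theta_0}h(\rho,\theta)=\mathbb E_{\theta\sim\rho}\,h(\rho,\theta).
$$

**Proof.** Let $e_\theta(\rho)=\big(h(\rho,\theta)-\mathbb E_{\theta'\sim\rho}h(\rho,\theta')\big)_+$ and $e(\rho)=\sum_\theta e_\theta(\rho)$. The map $\rho\mapsto\big((\rho(\theta)+e_\theta(\rho))/(1+e(\rho))\big)_\theta$ is continuous and sends the simplex to itself. By Brouwer's theorem it has a fixed point, at which $e_\theta=\rho(\theta)e$ for all $\theta$. If $e>0$, then $h(\rho,\cdot)$ exceeds its $\rho$-average on the whole support of $\rho$, which is impossible. Hence $e=0$. ∎

## 5 Regret bounds for multi-armed bandits

We first prove an inequality that holds on average under every prior. We then find a prior for which it holds, up to a small additive term, on every table.

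### 5.1 Bayesian regret

The first lemma compares the regret of one round with the decrease of $\Psi$.

**Lemma 5.** Let $(a^*,\ell)$ be a random element of $[K]\times\{0,1\}^K$, and let $p$ be the law of $a^*$. Draw $A\sim p$ independently, and let $q$ be the conditional law of $a^*$ given $(A,\ell(A))$. Put $r=\mathbb E[\ell(A)-\ell(a^*)]$ and $I=\Psi(p)-\mathbb E\Psi(q)$. Then $I\ge0$ and
$$
r^2\le2\sqrt K\,I,\qquad r^2\le4\,Q(p)\,I .
$$

The proof is in Appendix A. The second inequality improves as the posterior concentrates on one arm. Define
$$
c_t=\frac1{\sqrt t}+\sqrt t-\sqrt{t-1},\qquad U(\nu,\theta)=\mathbb E\sum_{t=1}^{|\theta|}c_t\,Q(p_t),
$$
where the expectation is over the play of $TS(\nu)$ on the fixed table $\theta$. Note that $c_t\le2/\sqrt t$ and $0\le U(\nu,\theta)\le3\sqrt{K|\theta|}$.

**Lemma 6.** For every positive prior $\nu$ with finite expected length,
$$
\mathbb E_{\theta\sim\nu}\,R(\nu,\theta)\le\mathbb E_{\theta\sim\nu}\,U(\nu,\theta).
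$$

**Proof.** Draw $\theta\sim\nu$ and run $TS(\nu)$ on it. Let $J_t$ be the indicator of $|\theta|\ge t$. Given $J_t=1$ and the history, the law of $\theta$ is the posterior of Algorithm 1, and $A_t$ is independent of $\theta$. So Lemma 5 applies to $(a(\theta),\ell_t)$ with $p=p_t$. Write $r_t,q_t,I_t$ for the resulting quantities. Then
$$
r_t\le2\sqrt{Q(p_t)I_t}\le\frac{Q(p_t)}{\sqrt t}+\sqrt t\,I_t. \tag{2}
$$

Let $x_t=\mathbb E[J_t\Psi(p_t)]$. The distribution $q_t$ is a mixture in which $p_{t+1}$ has weight equal to the conditional probability that $J_{t+1}=1$. Since $\Psi$ is concave and nonnegative, $\mathbb E[J_t\Psi(q_t)]\ge x_{t+1}$. Hence $\mathbb E[J_tI_t]\le x_t-x_{t+1}$, and for every $n$,
$$
\sum_{t\le n}\sqrt t\;\mathbb E[J_tI_t]\le\sum_{t\le n}(\sqrt t-\sqrt{t-1})\,x_t\le\sum_{t\le n}(\sqrt t-\sqrt{t-1})\,\mathbb E[J_tQ(p_t)].
$$
The expected length is finite, so $\mathbb E_\nu R(\nu,\theta)=\sum_t\mathbb E[J_tr_t]$. Summing (2) proves the lemma. ∎

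### 5.2 Worst-case regret

**Theorem 7.** For every $K\ge2$ there is a positive prior $\nu$ on $\Theta$, depending only on $K$, such that
$$
R(\nu,\theta)\le U(\nu,\theta)+1+\ln|\theta|\qquad\text{for every table }\theta. \tag{3}
$$
Consequently, $TS(\nu)$ has both of the following properties at every horizon $T$.

1. On every table of length $T$, its regret is at most $4\sqrt{KT}$.
2. Under the $(\Delta,C)$-condition,
$$
\bar R_T\le6H+4\sqrt{HC},\qquad\text{where }H=\sum_{i\ne i^*}\frac{1+\ln T}{\Delta_i}.
$$

**Proof.** Let $\sigma$ be the prior that picks length $T$ with probability $2^{-T}$ and fills the table with fair bits. It is positive and has expected length $2$. Set $\gamma=1/(16\sqrt K)$. For a distribution $\rho$ on $\Theta$ define
$$
\nu_\rho=\gamma\sigma+(1-\gamma)\rho,\qquad g(\rho,\theta)=R(\nu_\rho,\theta)-U(\nu_\rho,\theta).
$$
We have $|g(\rho,\theta)|\le4\sqrt K\,|\theta|$.

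For fixed $\theta$, the value $g(\rho,\theta)$ is a continuous function of finitely many posterior probabilities. Each of these is a ratio $\nu_\rho(E')/\nu_\rho(E)$ with $\nu_\rho(E)\ge\gamma\sigma(E)>0$. So $g(\cdot,\theta)$ is continuous in total variation.

*The average is small.* If $\rho$ has finite support, Lemma 6 applied to $\nu_\rho$ gives
$$
(1-\gamma)\,\mathbb E_{\theta\sim\rho}\,g(\rho,\theta)\le-\gamma\,\mathbb E_{\theta\sim\sigma}\,g(\rho,\theta)\le8\sqrt K\gamma=\tfrac12 .
$$
Thus $\mathbb E_{\theta\sim\rho}\,g(\rho,\theta)\le1$.

*Tables of bounded length.* Let $\Theta_n$ be the finite set of tables of length at most $n$. Apply Lemma 4 on $\Theta_n$ to $h(\rho,\theta)=g(\rho,\theta)-\ln|\theta|$. We obtain a distribution $\rho_n$ on $\Theta_n$ with
$$
\max_{\theta\in\Theta_n}\big(g(\rho_n,\theta)-\ln|\theta|\big)\ \le\ 1-\mathbb E_{\theta\sim\rho_n}\ln|\theta|\ \le\ 1. \tag{4}
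$$

*Passing to the limit.* A table of length one shows that the left side of (4) is at least $-4\sqrt K$. Therefore $\mathbb E_{\rho_n}\ln|\theta|\le1+4\sqrt K$ for every $n$. By Markov's inequality, $\rho_n(\Theta\setminus\Theta_k)\to0$ as $k\to\infty$, uniformly in $n$. Each $\Theta_k$ is finite, so a subsequence of $(\rho_n)$ converges in total variation to a distribution $\rho$ on $\Theta$. By (4) and continuity, $g(\rho,\theta)\le1+\ln|\theta|$ for every $\theta$. This is (3) for $\nu=\nu_\rho$.

*Property 1.* Use $U(\nu,\theta)\le3\sqrt{KT}$ and $1+\ln T\le\sqrt{2T}$.

*Property 2.* Average (3) over the random table. We have $Q(p)\le\sum_{i\ne i^*}\sqrt{p_i}$ and $1+\ln T\le H$. Jensen's inequality, Cauchy–Schwarz and (1) then give
$$
\bar R_T\le\sum_{t\le T}\sum_{i\ne i^*}2\sqrt{\frac{\Pr(A_t=i)}{t}}+H\le2\sqrt{H(\bar R_T+C)}+H.
$$
We may assume $\bar R_T\ge0$. The right side is then at most $\bar R_T/2+3H+2\sqrt{HC}$, and rearranging completes the proof. ∎

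### 5.3 Explicit priors for two arms

The choice of prior matters. The following theorem confirms the failure observed experimentally in [8].

**Theorem 8.** In the bandit game with two arms, there are tables of length $T$ on which Beta-TS has regret at least $(\frac12-o(1))T$.

The adversary first makes both arms look bad, and then keeps arm 1 looking better than the stale estimate of arm 2. For two arms, it is enough to let the model include a common loss level that changes over time.

Group the rounds into consecutive pairs. Choose the better arm $i^*$ uniformly, and model the losses in pair $k$ as
$$
\ell_t(i)=b_k-\lambda\,\mathbb I\{i=i^*\}+Z_{t,i}.
$$
The $Z_{t,i}$ are independent standard Gaussians, and each level $b_k$ has the flat (improper) prior. Thompson sampling plays a sample from the posterior of $i^*$, which takes constant time per round.

**Theorem 9.** For $T\ge2$ and $\lambda=\sqrt{\ln T/T}$, this algorithm has regret $O(\sqrt{T\log T})$ on every sequence of $T$ loss vectors in $[0,1]^2$.

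Both proofs are in Appendix B.

## 6 Regret bounds for a general model

Fix a horizon $T$ and a finite set $\Theta_0$ of *environments*. An environment $\theta$ specifies the law of the next observation given the history and the current action. It also has a designated optimal action $a(\theta)$, which may be a policy.

In each round, $TS(\nu)$ draws $\hat\theta$ from the exact posterior and plays $a(\hat\theta)$. On histories of prior probability zero it acts in any fixed way. Its regret $R(\nu,\theta)$ is the expectation, under $\theta$, of a fixed bounded function of $\theta$ and the $T$-round history.

**Theorem 10.** Suppose that $\mathbb E_{\theta\sim\nu}R(\nu,\theta)\le B$ for every positive prior $\nu$ on $\Theta_0$.

1. For every $\varepsilon>0$ there is a positive prior $\nu$ with $\max_\theta R(\nu,\theta)\le B+\varepsilon$.
2. If regrets are nonnegative, then for every positive prior $\pi$ and every $\gamma\in(0,1)$ there is a prior $\nu\ge\gamma\pi$ with $\max_\theta R(\nu,\theta)\le B/(1-\gamma)$.

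For example, in a stochastic model a learner can keep half of the mass on her own prior at the price of a factor of two.

**Proof.** Fix a positive $\pi$ and $\gamma\in(0,1)$, and let $\nu_\rho=\gamma\pi+(1-\gamma)\rho$.

If two priors agree pointwise up to a factor $e^{\pm x}$, their posteriors agree up to $e^{\pm2x}$, and so do the action probabilities. The laws of the history under any $\theta$ then agree up to $e^{\pm2xT}$. Since $\nu_\rho\ge\gamma\pi$, it follows that $R(\nu_\rho,\theta)$ is continuous in $\rho$.

By Lemma 4 there is a $\rho$ with
$$
(1-\gamma)\max_\theta R(\nu_\rho,\theta)=(1-\gamma)\,\mathbb E_{\theta\sim\rho}R(\nu_\rho,\theta)\le B-\gamma\,\mathbb E_{\theta\sim\pi}R(\nu_\rho,\theta).
$$
This proves part 2. Regret is bounded, so taking $\gamma$ small proves part 1. ∎

In a *linear bandit*, the actions form a compact set $\mathcal X$ spanning $\mathbb R^d$. The loss of action $a$ in round $t$ is a random bit with mean $\langle a,w_t\rangle\in[0,1]$, where $w_1,\dots,w_T$ are fixed in advance. The problem is *stochastic* if all the $w_t$ are equal.

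**Corollary 11.** For each horizon $T$ and each problem below, there is a finitely supported prior for which exact Thompson sampling has the stated regret on every instance.

1. Adversarial $K$-armed bandits: at most $\sqrt{2KT}+1$.
2. Adversarial linear bandits with finite $\mathcal X$: at most $\sqrt{\tfrac12dT\ln|\mathcal X|}+3$.
3. Stochastic linear bandits: at most $d\sqrt{T\ln(2T)}+3$.
4. Episodic Markov decision processes with $S$ states, $A$ actions, episode length $\tau$, Bernoulli rewards, a fixed initial distribution and $T$ steps in total: $O(\tau S\sqrt{AT\log(SAT)})$, with one posterior sample per episode.

The proof, in Appendix C, applies Theorem 10 to a fine net of instances.

## 7 Regret bounds for experts with the uniform prior

With full feedback there is no need to search for a prior.

**Theorem 12.** In the experts game, Beta-TS has regret $O(\sqrt{T\ln K}+\ln^2K)$ on every table of length $T$.

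The minimax regret is of order $\sqrt{T\ln K}$ [27], so the bound is optimal up to a constant for $T\ge\ln^3K$.

**Proof Sketch.** The potential is $\mathbb E\,F_m(\min_iX_i)$, where $m=t+1$ and $F_m(x)$ is $mx$ plus a confidence width. We update the experts that lost before those that did not. Within each half of the update, all survival functions move in the same direction, so their product is bounded below by its linearization.

The width is chosen so that the growth of the potential pays for the learner's loss, up to $O(\sqrt{\ln K/m})$ per round. The exception is when some sample falls far below its mean. Each expert contributes $O(\sqrt T/K)$ through such events over the whole game. The full proof is in Appendix D. ∎

## References

[1] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[2] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

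[3] S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *JACM*, 2017.

[4] E. Kaufmann, N. Korda and R. Munos. Thompson sampling: an asymptotically optimal finite-time analysis. *ALT*, 2012.

[5] Y. Lewi, H. Kaplan and Y. Mansour. Thompson sampling for adversarial bit prediction. arXiv, 2019.

[6] A. Gopalan. Thompson sampling for online learning with linear experts. arXiv, 2013.

[7] A. Terenin and J. Negrea. Bayesian algorithms for adversarial online learning: from finite to infinite action spaces. arXiv:2502.14790.

[8] J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

[9] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[10] S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

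[11] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[12] J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.

[13] T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

[14] Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. *ICML*, 2023.

[15] N. Gravin, Y. Peres and B. Sivan. Towards optimal algorithms for prediction with expert advice. *SODA*, 2016.

[16] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

[17] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv, 2020.

[18] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

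[19] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[20] I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

[21] S. Agrawal and R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. *NeurIPS*, 2017.

[22] J. Nash. Non-cooperative games. *Ann. Math.*, 1951.

[23] L. A. Levin. Uniform tests of randomness. *Soviet Math. Dokl.*, 1976.

[24] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[25] U. K. Müller and A. Norets. Coverage inducing priors in nonstandard inference problems. *JASA*, 2016.

[26] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

[27] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## A Proof of the one-round bound (Lemma 5)

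Discard the arms with $p_i=0$. Let $D_{ai}=\mathbb E\,\ell(a)-\mathbb E[\ell(a)\mid a^*=i]$. Then $r=\sum_ip_iD_{ii}$, and $\sum_ip_iD_{ai}=0$ for every $a$. By Bayes' rule and Fact 3,
$$
\mathbb E[\sqrt{q_i}\mid A=a]=\sqrt{p_i}\sum_{y\in\{0,1\}}\sqrt{\Pr(\ell(a)=y)\Pr(\ell(a)=y\mid a^*=i)}\le\sqrt{p_i}\Big(1-\frac{D_{ai}^2}2\Big).
$$
Averaging over $a$ and summing over $i$ gives
$$
2I\ge\sum_{a,i}p_a\sqrt{p_i}\,D_{ai}^2. \tag{5}
$$
By Cauchy–Schwarz and (5),
$$
r^2\le\Big(\sum_i\sqrt{p_i}\Big)\sum_ip_i^{3/2}D_{ii}^2\le2\sqrt K\,I.
$$

For the second inequality, let $j$ maximize $p_j$, so that $Q(p)=\sum_{i\ne j}\sqrt{p_i}$. Subtracting $\sum_ip_iD_{ji}=0$ from $r$ gives $r=\sum_{i\ne j}p_i(D_{ii}-D_{ji})$. By Cauchy–Schwarz, $p_i\le p_j$ and (5),
$$
r^2\le Q(p)\sum_{i\ne j}p_i^{3/2}(D_{ii}-D_{ji})^2\le2Q(p)\sum_{i\ne j}\sqrt{p_i}\,\big(p_iD_{ii}^2+p_jD_{ji}^2\big)\le4Q(p)I.\qquad∎
$$

## B Proofs for two arms (Section 5.3)

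**Proof of Theorem 8.** Let $s=\lceil\sqrt T\rceil$, with $T$ large. The table has three phases.

*Phase 1: for $s$ rounds both arms have loss 1.* After $n_1$ and $n_2$ pulls of the two arms, Fact 1 shows that arm 2 is chosen with probability $(n_1+1)/(n_1+n_2+2)$. In the second half of the phase this is at least $1/2$ as long as $n_2<s/8$. So with probability $1-o(1)$ the phase ends with $n_2\ge s/8$.

*Phase 2: for $16s$ rounds arm 1 has loss 0 and arm 2 has loss 1.* At the start, arm 1 is chosen with probability at least $(s/8+1)/(s+2)\ge1/8$. Every observation in this phase increases that probability. So with probability $1-o(1)$ the learner sees at least $s$ zeros on arm 1.

*Phase 3: arm 2 has loss 0 and arm 1 has losses $0,1,0,1,\dots$.* Until arm 2 is pulled, arm 1 has at least $s$ observations, of which at least half are zeros. By Fact 1 and Hoeffding's inequality, $\Pr(X_1\ge3/4)\le e^{-s/8}$. Also $\Pr(X_2\le3/4)\le(3/4)^{s/8}$. A union bound shows that with probability $1-o(1)$ arm 2 is never pulled in this phase.

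The learner's expected loss is therefore at least $(\frac12-o(1))T$, while arm 2 loses only $17s$. ∎

**Proof of Theorem 9.** We may assume that $T$ is even. Let $u$ be the posterior log-odds of $i^*=1$, and let $p=1/(1+e^{-u})$.

Integrate out $b_k$. The first observation of a pair then leaves $u$ unchanged, and so does the second if the same arm is played twice. Otherwise, let $y$ be the loss observed on arm 2 minus the loss observed on arm 1. Under the model, $y\sim N(\lambda,2)$ if $i^*=1$ and $y\sim N(-\lambda,2)$ if $i^*=2$. So $u$ increases by $\lambda y$.

Fix a pair and condition on the past. Let $h$ be the change of $u$, and let $g$ be the total loss of arm 2 minus that of arm 1 over the pair. The regret against arm 1 in this pair is $(1-p)g$. Moreover,
$$
\mathbb Eh=\lambda p(1-p)g,\qquad\mathbb Eh^2\le2\lambda^2p(1-p),\qquad|h|\le\lambda\le1.
$$

Let $V(u)=e^{-u}-u$. Since $e^{-h}\le1-h+h^2$ for $|h|\le1$,
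$$
\mathbb EV(u+h)-V(u)\le-\frac{\mathbb Eh}{p}+\frac{1-p}{p}\,\mathbb Eh^2\le-\lambda(1-p)g+2\lambda^2.
$$
Let $R_i$ be the regret against arm $i$, and let $\bar u$ be the expected final value of $u$. Sum over the pairs and use the convexity of $V$. Together with the symmetric bound for arm 2, this gives
$$
\lambda R_1\le1-V(\bar u)+\lambda^2T,\qquad\lambda R_2\le1-V(-\bar u)+\lambda^2T.
$$
Since $R_2\ge-T$, the second inequality gives $e^{\bar u}+\bar u\le1+2T$, so $\bar u\le\ln(1+2T)$. The first then gives $R_1\le(1+\ln(1+2T))/\lambda+\lambda T$. By symmetry the same bound holds for $R_2$. ∎

## C Proofs for a general model (Corollary 11)

**Part 1.** Let $\Theta_0$ be the set of tables of length $T$. Under any prior, $\sum_t\mathbb EI_t\le\Psi(p_1)\le\sqrt K$. The first inequality of Lemma 5 and Cauchy–Schwarz bound the Bayesian regret by $\sqrt{2KT}$, as in [11]. Apply Theorem 10.

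**Parts 2 and 3.** We recall the argument of [2], which does not require the $w_t$ to be equal. Let $\Theta_0$ be a finite set of instances with at most $N$ distinct optimal actions, and write $a^*=a(\theta)$. Condition on the history before round $t$, let $p$ be the law of $a^*$, and put
$$
M_{ab}=\sqrt{p_ap_b}\;\big\langle a,\ \mathbb Ew_t-\mathbb E[w_t\mid a^*=b]\big\rangle .
$$
The regret of the round is $\operatorname{tr}M$. Since $M$ has rank at most $d$, we have $(\operatorname{tr}M)^2\le d\|M\|_F^2$. By Pinsker's inequality, $2\|M\|_F^2$ is at most the mutual information between $a^*$ and the action and observation of the round. The expectations of these informations sum to at most $\ln N$. So Theorem 10 applies with $B=\sqrt{\frac12dT\ln N}$, and we take $\varepsilon=1$.

The admissible vectors $w$ lie in the unit ball of the norm $\max_{a\in\mathcal X}|\langle a,w\rangle|$. They therefore contain a $T^{-2}$-net $W$ of size at most $(1+2T^2)^d\le(2T)^{2d}$. For part 2 take $\Theta_0=W^T$ and $N=|\mathcal X|$. For part 3 take the constant sequences from $W$ and $N=|W|$.

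Any instance can be coupled with a nearest member of $\Theta_0$ so that the two histories agree with probability at least $1-1/T$. The learner's expected losses then differ by at most $1$. The losses of the best actions also differ by at most $1$. This gives the additive term $3$.

**Part 4.** Theorem 1 of [20] bounds the Bayesian regret of posterior sampling by $O(\tau S\sqrt{AT\log(SAT)})$ for every prior. Take a finite set $\Theta_0$ that approximates every process within total variation $T^{-2}$, for the joint law of reward and next state at each state-action pair. Apply Theorem 10, treating episodes as rounds and policies as actions. By the same coupling, passing to the net changes the expected total reward of any strategy by at most $1$. It therefore changes the regret by at most $2$. ∎

## D Worst-case regret proof for experts (Theorem 12)

Let $\Lambda=\ln K$ and $m_0=\lceil64\Lambda\rceil$. Before round $t$ we have $\alpha_i+\beta_i=m$ for all $i$, where $m=t+1$. The rounds with $m<m_0$ cost at most $m_0$, so we assume $T+1\ge m_0$ and consider $m\ge m_0$.

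For $x\in(0,1)$ write $v=x(1-x)$, and define
$$
\delta_m(x)=4\sqrt{\Lambda mv}+4\Lambda,\qquad s_m=2\sqrt{\Lambda/m}+4\Lambda/m,\qquad G_m(x)=mx+8\sqrt{\Lambda mv}+4\Lambda\ln(mv).
$$
Then $\delta_m\le ms_m$ and $s_m\le5/16$. The function $G_m$ is concave, and
$$
vG_m'=mv+(1-2x)\delta_m.
$$
At its maximizer $x_m$ we have $mv=(2x_m-1)\delta_m\le x_m\,ms_m$, so $x_m\ge1-s_m$. Let
$$
F_m(x)=G_m(\min\{x,x_m\})=\max_{y\le x}G_m(y).
$$
This function is nondecreasing, and $F_m'=(G_m')_+$. The potential is $\Phi_m=\mathbb E\,F_m(\min_iX_i)$, where the $X_i$ are the samples of round $m-1$.

In the next three lemmas we fix $m$ and write $\delta=\delta_m(x)$, $s=s_m$ and $\phi(x)=x+3s$. Note that $0\le\phi\le2$.

**Lemma 13.** For all $x\in(0,1)$:

(a) $F_{m+1}+4s-F_m\ge\phi$.

(b) $vF_m'+mx\phi\ge mx+\delta$.

(c) $vF_{m+1}'\le\phi\cdot\big(m(1-x)-\delta/2\big)_+$.

**Proof.** (a) Let $y=\min\{x,x_m\}$, so $y\ge x-s$. Then $F_{m+1}(x)\ge G_{m+1}(y)\ge G_m(y)+y\ge F_m(x)+x-s$.

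(b) The left side is at least $mv+(1-2x)\delta+mx^2+3x\,ms$. Since $ms\ge\delta$, this is at least $mx+\delta$.

(c) We have $\delta\le\delta_{m+1}\le\delta+s/2$ and $\delta\ge4\ln2$, so $x+\delta_{m+1}\le\frac32\delta$. Put $u=m(1-x)-\delta/2$. Then $(1-x)\delta\le s(u+\delta/2)$, and
$$
vG_{m+1}'=x\,m(1-x)+(1-x)(x+\delta_{m+1})-x\delta_{m+1}\le\big(x+\tfrac32s\big)u+\big(\tfrac32s-x\big)\frac\delta2 .
$$
If $x\ge\frac32s$, the right side is at most $\phi u_+$. Otherwise $u\ge m(1-2s)\ge\delta/2$, and the right side is at most $(x+3s)u$. ∎

Define $\xi_i(x)=\big(\alpha_i-mx-\delta_m(x)/2\big)_+$.

**Lemma 14.** $\mathbb E\,\xi_i(X_i)\le\sqrt{\min\{\alpha_i,\beta_i\}}\,/K$.

**Proof.** The function $mx+\delta_m(x)/2$ is concave and exceeds $\alpha_i$ at $x=1$. So the set where $\xi_i>0$ is either empty or an interval $(0,x_0)$ with $\alpha_i=mx_0+\delta_m(x_0)/2$. In the second case, Fact 1 and Fact 2 with $u=2\Lambda$ give
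$$
\Pr(X_i<x_0)=\Pr\big(\mathrm{Bin}(m-1,x_0)\ge\alpha_i\big)\le\Pr\big(\mathrm{Bin}(m,x_0)\ge\alpha_i\big)\le K^{-2}.
$$
Also $\xi_i(X_i)\le|\alpha_i-mX_i|$, whose second moment is $\alpha_i\beta_i/(m+1)\le\min\{\alpha_i,\beta_i\}$. Apply Cauchy–Schwarz. ∎

**Lemma 15.** Let $z\in\{0,1\}^K$ be the loss vector of the round, and let $A=\arg\min_iX_i$. Then
$$
\mathbb E\,z_A\le\Phi_{m+1}-\Phi_m+4s+\frac1K\sum_i\Big(\frac{z_i}{\sqrt{\alpha_i}}+\frac{2(1-z_i)}{\sqrt{\beta_i}}\Big).
$$

**Proof.** Let $X'$ be the vector of samples after the update. Let $Y$ have independent coordinates, where $Y_i$ has the law of $X_i'$ if $z_i=1$ and the law of $X_i$ if $z_i=0$. Put $B=\arg\min_iY_i$.

We use three elementary observations.

- For a differentiable nondecreasing $F$, the difference of the expectations of $F$ under two laws is the integral of $F'$ times the difference of their survival functions.
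- For independent variables with densities $f_i$ and survival functions $S_i$, the minimum has survival function $\prod_iS_i$. The density of "$i$ attains the minimum, at $x$" is $f_i\prod_{j\ne i}S_j$.
- The inequality $\prod_i(S_i+e_i)\ge\prod_iS_i+\sum_ie_i\prod_{j\ne i}S_j$ holds if all $e_i\ge0$, and also if all $e_i\in[-S_i,0]$.

With Fact 1, these give
$$
\mathbb EF_m(\min Y)-\mathbb EF_m(\min X)\ge\mathbb E\Big[\frac{z_A}{\alpha_A}\,(vF_m')(X_A)\Big], \tag{6}
$$
$$
\mathbb EF_{m+1}(\min X')-\mathbb EF_{m+1}(\min Y)\ge-\mathbb E\Big[\frac{1-z_B}{\beta_B}\,(vF_{m+1}')(Y_B)\Big]. \tag{7}
$$

If $z_i=1$, the density of $Y_i$ is $mx/\alpha_i$ times that of $X_i$. Also, every $Y_j$ has a survival function at least as large as that of $X_j$. Hence, by Lemma 13(a),
$$
\mathbb E(F_{m+1}-F_m)(\min Y)+4s\ \ge\ \mathbb E\phi(Y_B)\ \ge\ \mathbb E\Big[\frac{z_A}{\alpha_A}\,mX_A\,\phi(X_A)\Big]+\mathbb E\big[(1-z_B)\phi(Y_B)\big]. \tag{8}
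$$

For every $i$ and $x$ we have $mx+\delta\ge\alpha_i-\xi_i(x)$ and $(m(1-x)-\delta/2)_+\le\beta_i+\xi_i(x)$. Add (6), (7) and (8), and apply parts (b) and (c) of Lemma 13. This yields
$$
\Phi_{m+1}-\Phi_m+4s\ge\mathbb E\,z_A-\mathbb E\Big[\frac{z_A\,\xi_A(X_A)}{\alpha_A}\Big]-2\,\mathbb E\Big[\frac{(1-z_B)\,\xi_B(Y_B)}{\beta_B}\Big].
$$
Bound each of the last two terms by the corresponding sum over all experts. Since $Y_i$ has the law of $X_i$ when $z_i=0$, Lemma 14 finishes the proof. ∎

**Proof of Theorem 12.** Sum Lemma 15 over $m=m_0,\dots,T+1$.

Each time $z_i=1$ the parameter $\alpha_i$ increases by one, and each time $z_i=0$ the parameter $\beta_i$ does. So the last term of Lemma 15 sums to at most $6\sqrt T$. Also $\sum_ms_m=O(\sqrt{\Lambda T}+\Lambda\ln T)$.

Let $L^*$ be the loss of the best expert. We have $F_m(x)\le mx+4\sqrt{\Lambda m}+4\Lambda\ln m$, and the final sample of the best expert has mean $(L^*+1)/(T+2)$. Therefore
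$$
\Phi_{T+2}\le L^*+1+4\sqrt{\Lambda(T+2)}+4\Lambda\ln(T+2).
$$

For the initial value, $F_m(x)\ge G_m(x/2)\ge4\Lambda\ln(mx/4)$. By Fact 1, $\min_iX_i$ stochastically dominates the minimum of $K(m-1)$ uniform variables. The logarithm of that minimum has mean at least $-1-\ln(Km)$. Hence $\Phi_{m_0}\ge-4\Lambda(\Lambda+1+\ln4)$.

Altogether the regret is $O(\sqrt{\Lambda T}+\Lambda\ln T+\Lambda^2)$. Finally,
$$
\Lambda\ln T=\Lambda\ln\Lambda+\Lambda\ln(T/\Lambda)\le\Lambda^2+\sqrt{\Lambda T}.\qquad∎
$$
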